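# A Linear Threshold for End-to-End Learning of Transformers with Chain-of-Thought using Gevrey Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a hidden chain of thought can be before a norm-bounded softmax Transformer stops being efficiently learnable from prompts and final answers. Fix the depth, the weight norms, the dimension of each head and normalization layer, and a uniformly analytic activation. If the model samples $T=O(n)$ tokens after a prompt of length $n$, a kernel method learns its expected answer agnostically, under every prompt distribution, in polynomial time. It needs $\mathrm{poly}(1/\varepsilon)$ examples, whatever the width, number of heads, vocabulary size and prompt length. For statistical query learners, such a guarantee is impossible whenever $T/n$ is unbounded, and for every Lipschitz activation outside the uniform Gevrey class $G^1$. Normalizing over $\rho$ coordinates makes the complexity of a single forward pass $\rho^{\Theta(\log(1/\varepsilon))}$.

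## 1 Introduction

Language models often generate a long Chain-of-Thought (CoT) before they answer, while much of the available data records only the prompt and the answer. Learning from such pairs is called *end-to-end* learning. What is known about its computational cost is mostly negative: under cryptographic assumptions it is hard even when each step is a linear threshold (Joshi et al., 2025). Positive results are scarce even without a CoT. They cover one layer of linear attention (Yau et al., 2024), one softmax layer on uniform inputs (Chen and Li, 2025), or one layer with query access (Kim and Kim, 2026). Goel and Klivans (2019) asked how expressive a network class can be while remaining learnable in polynomial time without further assumptions. For Transformers, this leaves a concrete problem open:

> Can multi-layer softmax Transformers with bounded weights be learned end to end in polynomial time under arbitrary distributions, and if so, for how long a CoT?

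We show that they can, and that the threshold is a CoT **linear in the prompt length**. The computation being learned then has $\Theta(n)$ sequential steps, and the learner observes none of them.

Our starting point is an idea of Wang, Chang and Wu (2025), who studied out-of-distribution robustness. They observed that the components of a Transformer belong to Gevrey classes, and that closure under products and composition carries this regularity through autoregressive generation. Their constants depend on the dimension and deteriorate with every generated token. We develop a version of this closure argument with no dependence on dimension, in a norm for which **sampling a token is a contraction**. A loss is incurred only when the sequence length grows by a constant factor.

Appendix E compares our results with earlier work. The contributions are:

- A fully polynomial, distribution-free, agnostic learner for fixed-depth softmax Transformers with a hidden CoT of linear length (Theorem 3.3).
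- A lower bound showing that linear length is the exact threshold for a polynomial guarantee that is uniform in $n$ (Theorem 3.4(a)).
- Lower bounds showing that analyticity is necessary, and that the cost of wide normalization layers is unavoidable (Theorem 3.4(b), (c)).

## 2 Problem Formulation

### 2.1 Transformer Model

#### 2.1.1 Notation

- A *token* is a vector in the unit ball of $\mathbb R^d$. It may include a positional encoding.
- $\mathcal X$ is the set of nonempty finite token sequences $x=x_{1:n}$.
- For a map $g$ on $\mathcal X$, its causal average is $(Mg)(x_{1:n})=\frac1n\sum_{j\le n}g(x_{1:j})$.
- Unless stated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius norm is $\|\cdot\|_F$.

#### 2.1.2 Architecture

Fix an activation $\sigma$, a depth $L\ge1$, a norm bound $B\ge2$ and an integer $\rho\ge2$. Start from $h(x_{1:n})=x_n$. A *sublayer* replaces $h$ by
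$$a+Uh+W\,\mathcal N(h).$$
Writing $h_j=h(x_{1:j})$, the nonlinearity $\mathcal N$ has one of three forms.

- **Feed-forward:** $\sigma(Vh+b)-\sigma(b)$, with arbitrary biases $b$.
- **Multi-head attention:**
$$\bigoplus_\nu\frac{\sum_{j\le n}e^{\langle h_n,A_\nu h_j\rangle}V_\nu h_j}{\sum_{j\le n}e^{\langle h_n,A_\nu h_j\rangle}}.$$
Here the $V_\nu$ are the row blocks of a matrix $V$. We require $\|A_\nu\|\le B$ and $\|A_\nu\|_F\le B\sqrt\rho$. The second condition is automatic for heads of dimension at most $\rho$.
- **Normalization:** $(Vh+b)/\sqrt{1+\|Vh+b\|^2}$, where $V$ has at most $\rho$ rows and $\|b\|\le B$. Centering, gains and a fixed stabilizing constant are absorbed into $V$ and $W$.

In every case $\|a\|,\|U\|,\|V\|,\|W\|\le B$. The widths and the number of heads are unrestricted. Let $H$ be the map obtained after $L$ sublayers.

### 2.2 Generative Process

Let $\mathcal V$ be any finite vocabulary and $\pi$ any probability vector on it. Given $x$, the model samples $v\in\mathcal V$ with probability $\pi_vq_v(x)$, where
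$$q_v(x)=\frac{e^{\langle u_v,H(x)\rangle}}{\sum_{v'}\pi_{v'}e^{\langle u_{v'},H(x)\rangle}},\qquad \|u_v\|\le B.$$
A symbol $v$ sampled at position $j$ is appended as an arbitrary fixed token $e_{v,j}$. After sampling $z_1,\dots,z_T$, the model applies a readout $w$ with $\|w\|\le B$. Its expected answer is
$$F(x)=\mathbb E\,\langle w,H(x,z_{1:T})\rangle .$$
Let $\mathcal F_{n,T}$ be the class of all such $F$ on prompts of length $n$. The case $T=0$ is a single forward pass.

### 2.3 End-to-End Learning

The learner receives i.i.d. pairs $(x,y)$ from an arbitrary distribution, with $x$ of length $n$ and $y\in[-1,1]$. It knows $\sigma,L,B,\rho,T$, but not the vocabulary, embeddings or widths. Let $\mathcal L(f)=\mathbb E(f(x)-y)^2$. With probability at least $2/3$, the learner must output a predictor $\hat f$ with
$$\mathcal L(\hat f)\le\inf_{F\in\mathcal F_{n,T}}\mathcal L(F)+\varepsilon,\qquad 0<\varepsilon\le\tfrac12.$$

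A *statistical query (SQ) learner of complexity $Q$* may draw unlabeled prompts freely. It accesses the labels through at most $Q$ expectations of $[-1,1]$-valued functions of $(x,y)$, each returned with adversarial error at most $1/Q$ (Kearns, 1998).

## 3 Theoretical Analysis

We first specify the regularity required of the activation. We then state an approximation theorem for the whole generative process, derive the learning guarantee, and give the lower bounds.

### 3.1 Gevrey Class Activations

**Definition 3.1 (Uniform Gevrey Class).** For $s\ge1$, an activation $\sigma$ is *uniformly $G^s$* if it is smooth and, for some $K$,
$$|\sigma^{(j)}(t)|\le K^j(j!)^s\qquad\text{for all }j\ge1,\ t\in\mathbb R.$$

By Cauchy's estimate, $\sigma$ is uniformly $G^1$ if $\sigma'$ is analytic and bounded on a strip around the real line. This holds for the sigmoid, tanh, softplus, SiLU, and GeLU in its Gaussian-CDF form.

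### 3.2 Recursive Generation and Kernel Approximation

We build features from formal *expressions*, each of which defines a map on $\mathcal X$.

- The expression $\phi(x_{1:n})=(1,x_n)/\sqrt2$ has size $1$.
- If $\tau$ is an expression, then $M\tau$ is an expression of size $|\tau|+1$.
- If $\tau,\tau'$ are expressions, then $\tau\otimes\tau'$ is an expression of size $|\tau|+|\tau'|$.

Set
$$\Phi_k=\bigoplus_{|\tau|\le k}\tau,\qquad \Gamma=10\rho .$$

**Theorem 3.2 (Approximation of the Generative Process).** Let $\sigma$ be uniformly $G^1$. There is $C=C(\sigma,B,L)$ such that, for all $\rho,n,T,\varepsilon$, there is an integer
$$k\le C\,(C\log\rho)^{\lceil C\log(1+T/n)\rceil}\log(1/\varepsilon)$$
with the following property. For every $F\in\mathcal F_{n,T}$, some linear functional $\Lambda$ with $\|\Lambda\|\le\Gamma^k$ satisfies
$$|F(x)-\Lambda\Phi_k(x)|\le\varepsilon\qquad\text{for every prompt }x\text{ of length }n.$$

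*Sketch of Proof.* We expand each hidden state into bounded polynomial terms. A term of degree $k$ that depends on $j$ generated symbols is charged $e^{\theta k}2^j$. For the first $\theta n$ generated tokens, every sublayer preserves summability of these charges. Integrating out a sampled symbol does not increase their total. Thus a whole block of $\theta n$ tokens multiplies the required degree by $O(\log\rho)$, and the number of blocks is logarithmic in $1+T/n$. ∎

The full proof occupies Appendices A and B.

### 3.3 Learning from Prompts and Answers

**Theorem 3.3 (Main Theorem).** Let $\sigma$ be uniformly $G^1$. For some $C=C(\sigma,B,L)$, put
$$\mathcal Q=\exp\Big((C\log\rho)^{1+\lceil C\log(1+T/n)\rceil}\log(1/\varepsilon)\Big).$$
Then $\mathcal F_{n,T}$ is learnable from $\mathcal Q$ examples with $\mathcal Q\,n^2d$ arithmetic operations. It is also learnable with SQ complexity $\mathcal Q$. In particular:

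1. For fixed $\rho$, we have $\mathcal Q\le(1/\varepsilon)^{(2+T/n)^{O(1)}}$. This is $\mathrm{poly}(1/\varepsilon)$ when $T=O(n)$.
2. For $T=0$ and every $\rho$, we have $\mathcal Q=\rho^{O(\log(1/\varepsilon))}$.

**Intuition.** A generated token affects the future in two ways. It strongly affects the next token, but sampling noise erases this effect at a geometric rate. It also affects later tokens through attention, with weight inversely proportional to the current length. These weights accumulate as $\sum_{j=n}^{n+T}1/j$. The effective depth of the computation is therefore about $\log(1+T/n)$.

*Sketch of Proof.* The kernel of $\Phi_k$ can be computed by dynamic programming. Theorem 3.2 bounds the norm of a near-optimal predictor in its feature space, so ridge regression succeeds. ∎

Appendix C gives the details.

### 3.4 Lower Bounds for CoT Length, Activation and Normalization

**Theorem 3.4 (Lower Bounds).** The following hold already for $L=1$ and $B=2$. Here $c>0$ is an absolute constant.

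**(a) CoT length.** Let $\rho=2$, and let $\lambda=\min\{T/n,\,n^{1/3}\}$ be sufficiently large. For some $d\le\lambda$ and $\varepsilon\ge1/\lambda$, every SQ learner for $\mathcal F_{n,T}$ has complexity at least $\exp(\lambda^c)$.

**(b) Activation.** Let $\rho=2$, let $\sigma$ be Lipschitz, and let $s\ge1$. Suppose that for some $C$, and all $d$ and $\varepsilon$, the class $\mathcal F_{1,0}$ has an SQ learner of complexity $d^C\exp(C\log^s(1/\varepsilon))$. Then $\sigma$ is uniformly $G^s$.

**(c) Normalization.** Let $\varepsilon=\frac12\,3600^{-k}$ for an integer $k\ge1$, and let $\rho\ge k^2$ exceed an absolute constant. For some $d<\rho$, every SQ learner for $\mathcal F_{1,0}$ has complexity at least $\rho^{k/10}$.

The proofs are in Appendix D. Combining the two theorems gives an exact characterization.

**Corollary 3.5.** Fix $L,B,\rho$, a Lipschitz activation $\sigma$ and a length function $T(n)$ with $T(1)=0$. The classes $\mathcal F_{n,T(n)}$ have SQ complexity $\mathrm{poly}(d,1/\varepsilon)$, uniformly in $n$, **if and only if** $\sigma$ is uniformly $G^1$ and $T(n)=O(n)$.

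The convention $T(1)=0$ is used only to include the forward pass of part (b). Part (a) also rules out complexity $\mathrm{poly}(n,d,1/\varepsilon)$ once $T\ge n(\log n)^{2/c}$.

## 4 Limitations

**Bounded norms.** The bound $B$ does not grow with $n$. Attention is therefore diffuse and sampling is noisy. Hard attention, greedy decoding and data-dependent stopping are not covered.

**Constants.** The dependence of $C$ on $L$ and $B$ is very poor, and we have not optimized it. The powers of $T/n$ in the upper and lower bounds differ. We have not determined the joint dependence on $\rho$ and $T$.

**Learning model.** The learner returns a kernel predictor rather than Transformer weights, and time is counted in real arithmetic. The lower bounds concern agnostic SQ learning. They do not establish hardness for realizable labels or for unrestricted algorithms.

## 5 Conclusion

Gevrey regularity of a norm-bounded Transformer survives a sampled CoT of linear length, with constants independent of the size of the model. This gives a polynomial-time end-to-end learner. In the SQ model, both the linear length and the regularity assumption are necessary.

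**Future Work.** It remains to find the exact power of $T/n$ in the exponent, to treat logits of order $\log n$, and to decide whether the threshold is the same for realizable labels.

## A Dimension-Free Regularity of Transformer Operations

We use two classical facts due to Bernstein (see Trefethen, 2013). Let $E_\varrho$ be the filled ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$.

- A polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $\varrho^r$ on $E_\varrho$.
- A function that is analytic and bounded by $C$ on $E_\varrho$ has $r$-th Chebyshev coefficient at most $2C\varrho^{-r}$ in absolute value.

### A.1 Polynomial Atoms

By construction, $\Phi_k$ and $M\Phi_k$ are subvectors of $\Phi_{k+1}$, and $\Phi_k\otimes\Phi_l$ is a subvector of $\Phi_{k+l}$. Every expression has norm at most $1$ on $\mathcal X$.

The sums $s_k=\sum_{|\tau|\le k}6^{-|\tau|}$ satisfy $s_{k+1}\le\frac16+\frac16s_k+s_k^2$, so $s_k\le\frac13$ by induction. Hence there are at most $6^k$ expressions of size at most $k$.

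Each map below takes values in a finite-dimensional space carrying either the Euclidean norm or the $\ell_\infty$ norm.

**Definition A.1 (Atom).** An *atom of degree $k\ge1$* is a map $P=\Lambda\Phi_k$ such that $\sup_{\mathcal X}\|P\|\le1$ and $\Lambda$ has operator norm at most $\Gamma^k$.

For $\ell_\infty$ values, the operator norm is the largest Euclidean norm of a row. The atoms of degree $k$ form a symmetric convex set that increases with $k$ and is preserved by linear contractions. The map $\phi$, the last token, and all constants of norm at most $1$ are atoms of degree $1$.

**Lemma A.2 (Closure Properties of Atoms).** Let $P,P'$ be atoms of degrees $k,l$.

1. If both are Euclidean, then $P\otimes P'$ is an atom of degree $k+l$.
2. Suppose $P$ has values in $\ell_\infty^m$, and $P'$ has values in $\ell_\infty^m$ or in a Euclidean space split into $m$ blocks. Then $P\odot P'=(P_\nu P'_\nu)_\nu$ is an atom of degree $k+l$, in the space of $P'$.
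3. If both are Euclidean, $\|A_\nu\|\le1$ and $\|A_\nu\|_F\le\Gamma$, then $(\langle P,A_\nu P'\rangle)_\nu$ is an $\ell_\infty$ atom of degree $k+l+1$.
4. $MP$ is an atom of degree $k+1$.
5. Suppose $P$ is $\ell_\infty$-valued, $r\ge1$, and $p$ is a real polynomial of degree at most $r$ with $|p|\le1$ on $[-1,1]$. Then $p(P)$, taken coordinatewise, is an atom of degree $r(k+1)$.

*Proof.* The supremum bounds are immediate, so we check the operator norms. Write $P=\Lambda\Phi_k$ and $P'=\Lambda'\Phi_l$. For (1) use $\Lambda\otimes\Lambda'$, and for (4) use $\Lambda$.

For (2), let $a_\nu$ be the rows of $\Lambda$ and $\Lambda'_\nu$ the rows or blocks of $\Lambda'$. The product has rows or blocks $a_\nu\otimes\Lambda'_\nu$, which settles the $\ell_\infty$ case. In the Euclidean case, every vector $Z$ satisfies
$$\sum_\nu\|(a_\nu\otimes\Lambda'_\nu)Z\|^2\le\max_\nu\|a_\nu\|^2\sum_\nu\|(I\otimes\Lambda'_\nu)Z\|^2\le\max_\nu\|a_\nu\|^2\,\|\Lambda'\|^2\|Z\|^2.\tag{1}$$

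For (3), row $\nu$ has norm $\|\Lambda^\top A_\nu\Lambda'\|_F\le\Gamma^{k+l+1}$.

For (5), $E_5$ contains the disc of radius $2$. By Cauchy's estimate, the absolute values of the coefficients of $p$ sum to at most $2\cdot5^r\le\Gamma^r$. Each coordinatewise power $P^j$ with $0\le j\le r$ is an atom of degree $rk$. ∎

### A.2 A Norm for Generated Sequences

Let $G$ be a function of $x\in\mathcal X$ and of symbols $z_1,\dots,z_i\in\mathcal V$. For $J\subseteq\{1,\dots,i\}$, call $G$ a *$(k,J)$-atom* if it depends on the symbols only through $z_J$ and is an atom of degree $k$ in $x$ for each value of $z_J$. For $0<\theta\le1$, define
$$\|G\|_\theta=\inf\Big\{\sum_a|c_a|\,e^{\theta k_a}2^{|J_a|}\ :\ G=\sum_ac_aP_a,\ \ P_a\text{ a }(k_a,J_a)\text{-atom}\Big\},$$
where the sums may be countable.

Define $\|G\|_{\theta,i}$ in the same way, with $|J_a\setminus\{i\}|$ in place of $|J_a|$. In this second norm the current symbol is free. Both norms dominate the supremum norm and are countably subadditive. If $G$ depends only on $x,z_1,\dots,z_j$ with $j\le i$, then
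$$\|G\|_{\theta,i}\le\|G\|_\theta\le2\|G\|_{\theta,j}.\tag{2}$$

A *field* $g$ assigns to every model and every $n$ a sequence of functions $g_i(x,z_{1:i})$, $i\ge0$. Here "every model" ranges over all $\rho$, dimensions and weights, with $\sigma,B,L$ fixed. We may also fix the order of the sublayer types, since there are finitely many orders.

Each hidden state, and each expression, defines a field as follows.

- $g_0(x)$ is its value at the last position of $x$.
- For $i\ge1$, $g_i$ is its value at the $i$-th appended token $e_{z_i,n+i}$. Every average over positions taken at this token gives total weight $n/(n+i)$, spread uniformly, to the positions of $x$. It gives weight $1/(n+i)$ to each of the appended positions $1,\dots,i$.

This defines $g_i$ for every $x\in\mathcal X$, and it is the true value when $x$ has length $n$. Put
$$[g]_\theta=\sup_{\text{models},\,n}\ \max_{0\le i\le\theta n}\|g_i\|_{\theta,i}.$$
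This quantity can only decrease when $\theta$ decreases. Statements about fields refer to the indices $i\le\theta n$ for small enough $\theta$, unless we say otherwise.

**Definition A.3 (Regular Field).** An atom at index $i$ is *local* if $J\subseteq\{i\}$. A field is *simple* if there is one integer $K$ such that every $g_i$ is $K$ times a local atom of degree $K$. A field $g$ is *regular* if, for every $\eta>0$, there are a simple field $P$ and a $\theta>0$ with $[g-P]_\theta\le\eta$.

A regular field has $[g]_\theta<\infty$ for small $\theta$, so it is uniformly bounded. We use three closure rules.

- **(R1)** Sums of regular fields are regular. So are their images under linear maps of uniformly bounded norm.
- **(R2)** If each $g^{(r)}$ is regular and $\sum_r[g^{(r)}]_\theta<\infty$ for one $\theta$, then $\sum_rg^{(r)}$ is regular. To see this, discard a small tail, approximate the remaining finite sum, and decrease $\theta$.
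- **(R3)** Suppose a multilinear operation $\Omega$ maps simple fields to regular fields, and $[\Omega(g^1,\dots,g^r)]_\theta\le C\prod_l[g^l]_\theta$ for all $\theta\le1$. Then it maps regular fields to regular fields. To see this, replace the arguments one at a time by simple approximations. Their norms stay bounded as $\theta$ decreases.

The products in Lemma A.2(1)–(3) satisfy (R3), because degrees add and the sets $J$ combine by union. The constant is $1$ for the first two products and $e$ for the third.

### A.3 Analytic Composition and Attention

The next lemma is a uniform analogue of the Wiener–Lévy theorem.

**Lemma A.4 (Analytic Composition).** Let $g$ be a regular $\ell_\infty$-valued field whose coordinates lie in a fixed compact subset of the interior of a compact interval $I$. Let the functions $\psi_\nu$, which may depend on the model, satisfy $|\psi_\nu^{(j)}|\le K_0^{j+1}j!$ on $I$ for all $j\ge0$ and a fixed $K_0$. Then $(\psi_\nu(g_\nu))_\nu$ is regular.

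*Proof.* After an affine change of variable, $I=[-1,1]$ and $\|g\|_\infty\le1-\eta_0$ for some $\eta_0>0$. The $\psi_\nu$ extend analytically, with a common bound, to a common ellipse $E_{e^{3\kappa}}$ with $\kappa>0$. Hence
$$\psi(g)=\sum_{r\ge0}D_r\,\mathsf T_r(g),\qquad \|D_r\|\le Ce^{-3\kappa r},$$
where the $D_r$ are diagonal and the $\mathsf T_r$ are the Chebyshev polynomials. Each $\mathsf T_r(g)$ is regular by (R1) and (R3).

Choose $\alpha>0$ so that the closed $\alpha$-neighborhood of $[-1,1]$ lies in $E_{e^\kappa}$. By Cauchy's estimate, $p_{r,j}=\mathsf T_r^{(j)}/j!$ satisfies $|p_{r,j}|\le e^{\kappa r}\alpha^{-j}$ on $[-1,1]$.

Write $g=P+R$, where $P$ is simple with constant $K$ and $[R]_\theta\le\min\{\eta_0,\alpha/2\}$. Then $\|P\|_\infty\le1$. Since $K\Gamma^K\le\Gamma^{2K}$, each $P_i$ is itself a local atom of degree $2K$. Taylor's formula gives
$$\mathsf T_r(g)=\sum_{j=0}^rp_{r,j}(P)\odot R^{\odot j}.$$
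For $r\ge1$, Lemma A.2(5) now yields
$$[\mathsf T_r(g)]_\theta\le\sum_{j=0}^re^{\kappa r}\alpha^{-j}\,e^{\theta r(2K+1)}\,(\alpha/2)^j\le2e^{2\kappa r},$$
once $\theta$ is decreased so that $\theta(2K+1)\le\kappa$. Rule (R2) completes the proof. ∎

Next, fix matrices with $\|A_\nu\|\le1$ and $\|A_\nu\|_F\le\Gamma$. Let $r\ge0$, let $f^1,g^1,\dots,f^r,g^r$ be Euclidean fields, and let $u$ be a field with one coordinate or block for each $\nu$. Define the prompt part and the appended part
$$S_i^{\rm pr}=\frac1{|x|}\sum_{j\le|x|}\Big(\prod_{l=1}^r\langle f_i^l,A_\nu g_0^l(x_{1:j})\rangle\Big)_\nu\odot u_0(x_{1:j}),$$
$$S_i^{\rm app}=\frac1i\sum_{j=1}^i\Big(\prod_{l=1}^r\langle f_i^l,A_\nu g_j^l\rangle\Big)_\nu\odot u_j,$$
with $S_0^{\rm app}=0$. Set
$$S_r(f,g,u)_i=(1-\omega_i)S_i^{\rm pr}+\omega_iS_i^{\rm app},\qquad\omega_i=\frac i{n+i}.$$

**Lemma A.5 (Attention Sums).** The operation $S_r$ preserves regularity, and
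$$[S_r(f,g,u)]_\theta\le(2e)^{r+1}[u]_\theta\prod_l[f^l]_\theta[g^l]_\theta.\tag{3}$$

*Proof.* Suppose the arguments of $S_i^{\rm pr}$ are atoms of degrees $k_l,k'_l,k''$, with total $k$. For fixed $z$, the result is bounded by $1$ and is a linear image of
$$\bigotimes_l\Phi_{k_l}\otimes M\Big(\bigotimes_l\Phi_{k'_l}\otimes\Phi_{k''}\Big),$$
which is a subvector of $\Phi_{k+1}$.

Block $\nu$ of this linear map is $a_\nu\otimes\Lambda''_\nu$. Here $\Lambda''$ represents $u_0$, and $a_\nu$ is, up to reordering, the tensor product of the $r$ rows from Lemma A.2(3). The map therefore has norm at most $\Gamma^{k+r}$, directly in the $\ell_\infty$ case and by (1) in the Euclidean case.

So $S_i^{\rm pr}$ is an atom of degree $k+r+1$, whose set $J$ is the union of those of the $f_i^l$. It follows that $S^{\rm pr}$ satisfies (3) and maps simple fields to simple fields.

Each summand of $S_i^{\rm app}$ also obeys the bound in (3), by (2) and Lemma A.2(2)–(3). This proves (3) for $S_r$.

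Finally, $\omega_i\le\theta$, so $[S_r-S^{\rm pr}]_\theta$ is at most $2\theta$ times the right side of (3). For simple arguments this tends to zero with $\theta$. Thus $S_r$ maps simple fields to regular fields, and (R3) applies. ∎

### A.4 Application to Transformer Components

**Proposition A.6.** If $\sigma$ is uniformly $G^1$, then the Euclidean field $H$ and the $\ell_\infty$-valued field $q=(q_v)_v$ are regular.

*Proof.* The input field is simple. Suppose that $h$ is regular, and hence uniformly bounded. By (R1), it suffices to show that $\mathcal N(h)$ is regular.

- **Feed-forward.** Write $\sigma(b+t)-\sigma(b)=t\,\psi_b(t)$, where $\psi_b(t)=\int_0^1\sigma'(b+ut)\,du$. Then $|\psi_b^{(j)}|\le K^{j+1}j!$ for every $b$. Apply Lemma A.4 to $Vh$ viewed in $\ell_\infty$. Then take the product $\odot$ with $Vh$ viewed as Euclidean.
- **Normalization.** Let $g=Vh+b$. The scalar field $\langle g,g\rangle$ is regular, because $\|I\|_F\le\sqrt\rho\le\Gamma$. Apply Lemma A.4 to $(1+t)^{-1/2}$ and multiply by $g$.
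- **Attention.** Use the matrices $A_\nu/B$, with all $f^l=g^l=h$. Written as averages, the numerators and denominators are
$$\sum_r\frac{B^r}{r!}S_r(h,h,Vh)\qquad\text{and}\qquad\sum_r\frac{B^r}{r!}S_r(h,h,\mathbf 1).$$
The first is Euclidean and the second is $\ell_\infty$-valued. Both are regular by (3) and (R2). The denominators lie in $[e^{-\beta},e^\beta]$ with $\beta=B\sup\|h\|^2$. Apply Lemma A.4 to $1/t$ and take the product $\odot$.

Thus $H$ is regular. The map $H\mapsto(\langle u_v,H\rangle)_v$ has norm at most $B$ into $\ell_\infty$, and averaging against $\pi$ has norm $1$ on $\ell_\infty$. Applying Lemma A.4 to $e^t$ and then to $1/t$ shows that $q$ is regular. ∎

## B Approximation under Autoregressive Sampling

### B.1 Sampling Is a Contraction

For a scalar function $G(x,z_{1:i})$, let
$$(\mathbb E_iG)(x,z_{1:i-1})=\sum_v\pi_v\,q_{i-1,v}(x,z_{1:i-1})\,G(x,z_{1:i-1},v).$$
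When $x$ has length $n$, this integrates out the $i$-th sampled symbol.

**Lemma B.1 (Contraction).** There is $\theta=\theta(\sigma,B,L)\in(0,1]$ such that $[H]_\theta<\infty$ and
$$\|\mathbb E_iG\|_\theta\le\|G\|_\theta\qquad\text{whenever }1\le i\le\theta n+1.$$

*Proof.* Since $H$ is uniformly bounded, $q_v\ge c$ for a uniform $c\in(0,\frac12]$. Put $\eta=c/8$. By Proposition A.6, we can write
$$q=c\mathbf 1+P+R,$$
where $P$ is simple with constant $K$ and $[R]_\theta\le\eta$. Since $q_v-c\ge0$ and $\sum_v\pi_vq_v=1$, we have pointwise
$$\sum_v\pi_v|P_v|\le1-c+\eta.\tag{4}$$
Decrease $\theta$ until $[H]_\theta<\infty$ and
$$\frac c2+(1-c+\eta)e^{2\theta K}+\eta\le1.\tag{5}$$
This is possible because the left side tends to $1-c/4$ as $\theta\to0$.

It suffices to prove $\|\mathbb E_iG\|_\theta\le e^{\theta k}2^{|J|}$ for a $(k,J)$-atom $G$. If $i\notin J$, then $\mathbb E_iG=G$.

Suppose $i\in J$, and write $G_v$ for $G$ with $z_i=v$. Split $\mathbb E_iG$ into three parts, with $P$ and $R$ taken at index $i-1$. When $i=1$, omit the set $\{i-1\}$ below.

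- **Constant part.** The sum $\sum_v\pi_vG_v$ is a $(k,J\setminus\{i\})$-atom. So this part has norm at most $\frac c2\,e^{\theta k}2^{|J|}$.
- **Local part.** By (4), the sum $\sum_v\pi_vP_vG_v$ is bounded by $1-c+\eta$, a number that is at least $\frac12$. Its coefficient norm on $\Phi_{k+K}$ is at most $K\Gamma^{k+K}$. Since $2K\le\Gamma^K$, it is $1-c+\eta$ times an atom of degree $k+2K$. It depends only on the symbols in $(J\setminus\{i\})\cup\{i-1\}$, a set of size at most $|J|$. So this part has norm at most $(1-c+\eta)e^{2\theta K}e^{\theta k}2^{|J|}$.
- **Remainder.** Let $P'$ be an $(l,J')$-atom in an expansion of $R_{i-1}$. Then $\sum_v\pi_vP'_vG_v$ is an atom of degree $k+l$ that depends on at most $|J|+|J'\setminus\{i-1\}|$ symbols. So this part has norm at most $\eta\,e^{\theta k}2^{|J|}$.

Adding the three bounds and using (5) proves the lemma. ∎

### B.2 One Block of Tokens

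Fix $\theta$ as in Lemma B.1.

**Lemma B.2 (Block Approximation).** Let $1\le t\le\theta n+1$, and let $\Lambda$ be a linear functional with $\|\Lambda\|\le\Gamma^k$. Put $k'=2\lceil4k\theta^{-1}\log\Gamma\rceil$. There is $\Lambda'$ with $\|\Lambda'\|\le\Gamma^{k'}$ such that
$$\big|\mathbb E\,\Lambda\Phi_k(x,z_{1:t})-\Lambda'\Phi_{k'}(x)\big|\le\Gamma^{-k}\qquad\text{for all }x\text{ of length }n.$$

*Proof.* We claim that the field of an expression $\tau$ satisfies $\|\tau_i\|_{\theta,i}\le e^{|\tau|}$ for every $i\ge0$, with no restriction on $i$. The leaf $\phi$ is a local atom of degree $1$, and the norm is submultiplicative under $\otimes$. For averages,
$$(M\tau)_i=\frac n{n+i}\,M\tau_0+\frac1{n+i}\sum_{j=1}^i\tau_j .$$
By Lemma A.2(4) and (2), this costs a factor of at most $\max\{e^\theta,2\}\le e$. The claim follows by induction.

Let $G=\Lambda\bigoplus_{|\tau|\le k}\tau_t$. By the claim and (2),
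$$\|G\|_\theta\le2\cdot6^k\,\Gamma^ke^k<\Gamma^{3k}.$$
By Lemma B.1, the function $\mathbb E_1\cdots\mathbb E_tG$ of $x$ alone has an expansion $\sum_ac_aP_a$ with $\sum_a|c_a|e^{\theta k_a}\le\Gamma^{3k}$.

Keep the terms of degree at most $N=k'/2$. The discarded terms contribute at most $\Gamma^{3k}e^{-\theta N}\le\Gamma^{-k}$. The retained terms have total coefficient norm at most $\Gamma^{3k+N}\le\Gamma^{k'}$. ∎

### B.3 Proof of Theorem 3.2

Let $n_0=n$ and $n_{l+1}=\min\{n_l+\lfloor\theta n_l\rfloor+1,\ n+T\}$. This sequence reaches $n+T$ after
$$b\le\Big\lceil\frac{\log(1+T/n)}{\log(1+\theta)}\Big\rceil$$
steps. For a sequence of length $n_l$, let $F_l$ be the expected readout when generation continues to length $n+T$. Then $F_0=F$ and $F_b=\langle w,H\rangle$. Each $F_l$ is the expectation of $F_{l+1}$ over one block.

The readout, as a function on $\mathcal X$, satisfies $\|\langle w,H\rangle\|_\theta<C_1$ for a uniform $C_1\ge1$. Truncate an expansion of it at degree $N_0=\lceil\theta^{-1}\log(4C_1/\varepsilon)\rceil$, and put $k_0=2N_0$. This approximates $F_b$ within $\varepsilon/4$ by a functional of $\Phi_{k_0}$ of norm at most $C_1\Gamma^{N_0}\le\Gamma^{k_0}$.

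Now apply Lemma B.2 to the blocks in reverse order. Taking expectations does not increase a uniform error. At each step the degree at least doubles, so the new errors sum to at most $2\Gamma^{-k_0}\le\varepsilon/2$.

At each step the degree also grows by a factor of at most $10\theta^{-1}\log\Gamma$. The final degree is therefore at most $k_0(10\theta^{-1}\log\Gamma)^b$, which has the stated form. ∎

## C Proof of the Main Theorem

**Computing the kernel.** For two prompts, put $\mathcal K_j(a,b)=\sum_{|\tau|=j}\langle\tau(x_{1:a}),\tau(x'_{1:b})\rangle$. Then $\mathcal K_1(a,b)=(1+\langle x_a,x'_b\rangle)/2$, and for $j\ge2$,
$$\mathcal K_j(a,b)=\frac1{ab}\sum_{a'\le a,\ b'\le b}\mathcal K_{j-1}(a',b')+\sum_{l=1}^{j-1}\mathcal K_l(a,b)\,\mathcal K_{j-l}(a,b).$$
Using prefix sums, $\langle\Phi_k(x),\Phi_k(x')\rangle=\sum_{j\le k}\mathcal K_j(n,n)$ takes $O(n^2(d+k^2))$ operations.

Take $k$ from Theorem 3.2 with accuracy $\varepsilon'=\varepsilon/24$. Put $\Psi=6^{-k/2}\Phi_k$ and $Z=\Gamma^{2k}$. Then $\|\Psi\|\le1$, and every $F\in\mathcal F_{n,T}$ is uniformly within $\varepsilon'$ of some $\langle a,\Psi\rangle$ with $\|a\|\le Z$.

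**Reducing the dimension.** Draw $m=\lceil36(Z/\varepsilon')^4\rceil$ unlabeled prompts. Let $\Pi$ be the orthogonal projection onto the span of their features. Let $\Sigma=\mathbb E\Psi\Psi^\top$, and let $\hat\Sigma$ be its empirical version.

Since $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le1/m$, we have $\|\Sigma-\hat\Sigma\|\le6/\sqrt m$ with probability at least $5/6$. The vector $u=(I-\Pi)a$ satisfies $\hat\Sigma u=0$. On this event, therefore,
$$\mathbb E\langle u,\Psi\rangle^2=\langle u,(\Sigma-\hat\Sigma)u\rangle\le\varepsilon'^2.$$
The class contains the zero function, so we need only compete with functions $F$ that have $\mathcal L(F)\le1$. For each of these,
$$\mathcal L(\langle\Pi a,\Psi\rangle)\le\big(\sqrt{\mathcal L(F)}+2\varepsilon'\big)^2\le\mathcal L(F)+\varepsilon/3 .$$

**Ridge regression.** Let $\psi(x)$ be the coordinates of $\Pi\Psi(x)$ in an orthonormal basis of the span. They are computable from the kernel by Gram–Schmidt. Put
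$$S=\mathbb E\psi\psi^\top,\qquad\mu=\mathbb Ey\psi,\qquad\alpha=\frac\varepsilon{3Z^2}.$$
The objective $\mathcal J(v)=\mathcal L(\langle v,\psi\rangle)+\alpha\|v\|^2$ is minimized at $v^*=(S+\alpha I)^{-1}\mu$. We have $\|v^*\|\le1/\alpha$ and $\mathcal J(v^*)\le\inf_F\mathcal L(F)+2\varepsilon/3$.

Estimate every entry of $S$ and $\mu$ within $\eta=\varepsilon\alpha^2/(12m)$. Output $\langle\hat v,\psi\rangle$, where $\hat v=(\hat S+\alpha I)^{-1}\hat\mu$. Since $\|\hat S-S\|\le m\eta\le\alpha/2$,
$$\|\hat v-v^*\|\le\frac2\alpha\,m\eta\Big(1+\frac1\alpha\Big)\le\frac\varepsilon3 .$$
Hence $\mathcal J(\hat v)-\mathcal J(v^*)\le2(\varepsilon/3)^2\le\varepsilon/3$, and the excess risk is at most $\varepsilon$.

The estimates take at most $m^2+m$ statistical queries of tolerance $\eta$. Alternatively, by Hoeffding's inequality, $O(\eta^{-2}\log m)$ labeled examples supply all of them with probability at least $5/6$. All of these quantities are $(\Gamma^k/\varepsilon)^{O(1)}$, as is the number of operations divided by $n^2d$. Enlarging $C$ bounds them by $\mathcal Q$. ∎

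## D Statistical Query Lower Bounds

We use the standard orthogonality argument (Blum et al., 1994), and include its proof.

**Lemma D.1.** Let $\chi_1,\dots,\chi_N$ be orthonormal $\pm1$-valued functions under a finitely supported prompt distribution. Suppose that for each $a$, some $F_a\in\mathcal F_{n,T}$ satisfies $|F_a|\le1$ on the support and $|\mathbb EF_a\chi_a|\ge\sqrt{2\varepsilon}$. Then every SQ learner of complexity $Q$ satisfies $Q^3+1/\varepsilon\ge N/2$.

*Proof.* Take labels $y=\chi_a(x)$. Scaling the readout of $F_a$ by $\mathbb EF_a\chi_a$ gives a member of the class with risk at most $1-2\varepsilon$. A successful learner must therefore have risk at most $1-\varepsilon$.

Write a query as $g_0(x)+yg_1(x)$ with $|g_1|\le1$. The oracle answers $\mathbb Eg_0$ whenever that answer is valid. Fix the learner's randomness and unlabeled sample, and consider the run in which all answers have this form. By Bessel's inequality, each answer is invalid for at most $Q^2$ indices $a$.

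The output $\hat f$ of this run has risk at least $1-\langle\hat f,\chi_a\rangle^2/\|\hat f\|_{L^2}^2$, or exactly $1$ if $\hat f=0$. By Bessel's inequality again, it succeeds for at most $1/\varepsilon$ indices. So the learner succeeds for at most $Q^3+1/\varepsilon$ indices. Averaging over the randomness proves the claim. ∎

In the next two proofs, $\xi$ is uniform on $\{\pm1\}^{2k}$ and $\chi_S=\prod_{i\in S}\xi_i$. The set $S$ ranges over the $\binom{2k}k\ge2^k$ subsets of size $k$.

### D.1 CoT Length: Proof of Theorem 3.4(a)

Let $k$ be odd, to be chosen below, and let $d=2k+1$. The prompt consists of $n$ copies of $(\xi/\sqrt{2k},0)$. Take $\mathcal V=\{\pm1\}$, uniform $\pi$, embeddings $e_{v,j}=(0,v)$ and $u_v=2v$.

Use one attention head with $A=0$ and $V=(\sqrt{2/k}\,\mathbf 1_S,\,1)$, so that $\|V\|=\sqrt3$. Set $a=0$, $U=0$ and $W=w=1$. The hidden state at length $j$ is then a running average $m_j\in[-1,1]$, with
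$$m_n=\frac1k\sum_{i\in S}\xi_i,\qquad m_{j+1}=m_j+\frac{z-m_j}{j+1},$$
where the new symbol $z$ has conditional mean $\tanh2m_j$. This is a nonlinear urn in the sense of Hill, Lane and Sudderth (1980). We show that it approximately computes the sign of $m_n$. By symmetry, assume $m_n\ge1/k$.

Let $\mu_*\in(0.9,1)$ solve $\tanh2\mu=\mu$. Put $N=n+\lfloor\lambda n\rfloor$, so that $\lambda n\le N\le n+T$ and $N+1\le3\lambda n$.

**Deterministic dynamics.** Let $\mu_n=m_n$ and $\mu_{j+1}=\Theta_j(\mu_j)$, where
$$\Theta_j(\mu)=\mu+\frac{\tanh2\mu-\mu}{j+1}.$$
The map $\Theta_j$ is increasing and fixes $\mu_*$, so the iterates never cross $\mu_*$. The ratio $(\tanh2\mu-\mu)/(\mu(\mu_*-\mu))$ extends to a positive continuous function on $[0,1]$. Let $c_0\in(0,1]$ be a lower bound for it, and put $c_1=c_0\mu_*$ and $h=1/(j+1)$.

If $\mu_j<\mu_*$, one step multiplies $(\mu_*-\mu_j)/\mu_j$ by at most
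$$\frac{1-c_0\mu_jh}{1+c_0(\mu_*-\mu_j)h}\le\frac1{1+c_1h}.$$
If $\mu_j>\mu_*$, one step multiplies $\mu_j-\mu_*$ by at most $1-c_1h\le1/(1+c_1h)$. Since $1+c_1h\ge(1+h)^{c_1}$, both cases give
$$|\mu_N-\mu_*|\le k\Big(\frac{n+1}{N+1}\Big)^{c_1}\le2k\lambda^{-c_1}.$$
Let $k$ be the largest odd integer that is at most $\lambda^{c_1/2}$. Then $|\mu_N-\mu_*|\le2/k$.

**Sampling noise.** The map $\Theta_j$ is $\frac{j+2}{j+1}$-Lipschitz. The increment $m_{j+1}-\Theta_j(m_j)$ is conditionally centered, with variance at most $(j+1)^{-2}$. So $e_j=\mathbb E(m_j-\mu_j)^2$ satisfies
$$\frac{e_{j+1}}{(j+2)^2}\le\frac{e_j}{(j+1)^2}+\frac1{(j+1)^4}.$$
Summing gives $e_N\le(N+1)^2/(3n^3)\le3\lambda^2/n\le3/k^2$. Therefore $\mathbb E(m_N-\mu_*)^2\le14/k^2$.

**Later steps.** While $m_j\ge0$, the drift points toward $\mu_*$. Hence the conditional mean of $(m_j-\mu_*)^2$ increases by at most $4/(j+1)^2$ per step. Stop the process at the first $j\ge N$ with $m_j<0$. At time $n+T$, the stopped process has mean squared distance from $\mu_*$ at most $14/k^2+4/N\le18/k^2$.

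At stopping, this squared distance exceeds $0.8$, and it never exceeds $4$. It follows that $\mathbb E(m_{n+T}-\mu_*)^2\le90/k^2$. Thus
$$\Big|F(x)-\mu_*\operatorname{sign}\Big(\sum_{i\in S}\xi_i\Big)\Big|\le\frac{10}k .$$

The correlation between majority and parity on $k$ bits has absolute value $2^{1-k}\binom{k-1}{(k-1)/2}\ge1/\sqrt{2k}$. So $|\mathbb EF\chi_S|\ge1/(2\sqrt k)$ for large $k$. Lemma D.1 with $\varepsilon=1/(8k)$ gives $Q\ge2^{k/4}\ge\exp(\lambda^c)$. Both $d$ and $1/\varepsilon$ are at most $\lambda$ when $\lambda$ is large. ∎

### D.2 Activation: Proof of Theorem 3.4(b)

Let $K_0\ge1$ be a Lipschitz constant of $\sigma$, and use the single token $\xi/\sqrt{2k}$. For every $b$ and $S$, the class contains
$$\frac1{K_0}\Big[\sigma\Big(b+\frac1{2k}\sum_{i\in S}\xi_i\Big)-\sigma(b)\Big].$$
This function is bounded by $1$. Its correlation with $\chi_S$ is $D_k\sigma(b)/K_0$, where
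$$D_k\sigma(b)=\mathbb E\Big[\xi_1\cdots\xi_k\ \sigma\Big(b+\frac{\xi_1+\dots+\xi_k}{2k}\Big)\Big].$$

Take $\varepsilon=\exp(-2ak^{1/s})$ with $a>0$ small. For all large $k$, the assumed learner has $Q^3+1/\varepsilon<2^{k-1}$. By Lemma D.1, the correlation is then below $\sqrt{2\varepsilon}$ for every $b$. Adjusting the constant to cover small $k$, we obtain
$$\|D_k\sigma\|_\infty\le C_1e^{-ak^{1/s}}\qquad(k\ge1).\tag{6}$$

The operator $D_k$ has Fourier multiplier $(i\sin(\omega/2k))^k$. At $\omega=\pi k+u$, this equals $i^k\cos^k(u/2k)$. Choose a smooth even real function $\vartheta$, supported in $[-\pi,\pi]$, with $\sum_{k\in\mathbb Z}\vartheta(\omega-\pi k)=1$. Define $\sigma_k$ by $\hat\sigma_k=\vartheta(\cdot-\pi k)\hat\sigma$. Then $\sigma=\sum_k\sigma_k$ as tempered distributions.

For $k\ge2$, the functions $\vartheta(u)\cos^{-k}(u/2k)$ are supported in $[-\pi,\pi]$ and have uniformly bounded $C^2$ norms. Their inverse Fourier transforms therefore have uniformly bounded $L^1$ norms. Up to modulation of this kernel, $\sigma_k$ is its convolution with $D_k\sigma$. Hence $\|\sigma_k\|_\infty\le C_2\|D_k\sigma\|_\infty$. The same bound holds for $\sigma_{-k}=\overline{\sigma_k}$. For $|k|\le1$, the derivative $\sigma_k'$ is bounded because $\sigma$ is Lipschitz.

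Bernstein's inequality states that $\|g'\|_\infty\le\Omega\|g\|_\infty$ for bounded $g$ with spectrum in $[-\Omega,\Omega]$. Together with (6), it gives for every $j\ge1$
$$\sum_k\|\sigma_k^{(j)}\|_\infty\le C_3(2\pi)^j+C_3\sum_{k\ge2}(2\pi k)^je^{-ak^{1/s}}\le K^j(j!)^s.$$
The last step uses $k^je^{-ak^{1/s}/2}\le(2s/a)^{sj}(j!)^s$. So $\sigma$ is smooth and uniformly $G^s$. ∎

### D.3 Normalization: Proof of Theorem 3.4(c)

Let $r=2^p$ be the largest power of two with $kr+1\le\rho$, and let $d=kr$. Index the coordinates by $\{1,\dots,k\}\times\mathbb F_2^p$. Draw $i_1,\dots,i_k$ independently and uniformly from $\mathbb F_2^p$. The single token $x$ has entry $k^{-1/2}$ at each coordinate $(j,i_j)$ and zeros elsewhere.

For a tuple $a=(a_1,\dots,a_k)$ of nonzero vectors in $\mathbb F_2^p$, let $\Pi_a$ project onto the coordinates $(j,i)$ with $a_j\cdot i=1$. Then $N_a=k\|\Pi_ax\|^2$ is $\mathrm{Binomial}(k,\frac12)$. The $(r-1)^k$ functions $\chi_a=(-1)^{N_a}$ are distinct characters, so they are orthonormal.

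Apply the normalization layer to $(1,\Pi_ax)$ and read out the first coordinate. The result is $F_a=\psi(N_a/k)$, where $\psi(t)=(2+t)^{-1/2}$. By the mean value theorem for finite differences, there is $t\in[0,1]$ with
$$|\mathbb EF_a\chi_a|=(2k)^{-k}|\psi^{(k)}(t)|\ge(2k)^{-k}\,2^{-k}k!\,3^{-k-1/2}\ge60^{-k}=\sqrt{2\varepsilon}.$$
Since $\rho\ge k^2$, we have $r-1\ge\rho^{1/3}$ for large $\rho$. Lemma D.1 gives $Q^3+2\cdot3600^k\ge\rho^{k/3}/2$. Hence $Q\ge\rho^{k/10}$ once $\rho$ exceeds an absolute constant. ∎

## E Related Works

### E.1 Learning Transformers

- **Algorithms.** Yau et al. (2024) learn one layer of linear attention by linearization. Chen and Li (2025) learn one softmax layer on uniform Boolean inputs under non-degeneracy conditions. Kim and Kim (2026) recover multi-head attention from value queries. These works allow weights outside our norm bounds, but do not treat deep models or a hidden CoT.
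- **Sample complexity.** Edelman et al. (2022) and Yang, Srebro and Li (2026) bound the number of examples, without providing an efficient learner.
- **CoT supervision.** Wies et al. (2023), Malach (2024) and Joshi et al. (2025) show that observing intermediate steps can make hard tasks easy.

We know of no earlier polynomial-time, distribution-free learner for multi-layer softmax Transformers with an unobserved CoT of growing length.

### E.2 Kernel Methods for Feed-Forward Networks

Learning through polynomial approximations of small kernel norm is the method of Shalev-Shwartz et al. (2011), Zhang et al. (2016) and Goel et al. (2017). Goel and Klivans (2019) handle two nonlinear layers. For sigmoid networks of depth $t$, Chandrasekaran et al. (2025) compose layerwise approximations and obtain degree $O(\log^{t-1}(1/\varepsilon))$. Applied to an unrolled CoT, layerwise composition would give a degree exponential in $T$.

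That spectral norms suffice to control polynomial layers was observed by Vardi et al. (2022), and inequality (1) is a block version of this idea. Ren et al. (2026) and Attali (2026) use polynomial approximation of smooth networks to prove limits on expressivity.

### E.3 Regularity of Autoregressive Processes

The strategy of carrying Gevrey regularity through Transformer components and then through generation comes from Wang, Chang and Wu (2025). We use none of their quantitative estimates. In particular, we do not use their modulus-of-continuity lemma, which as stated fails for $f(x)=x$.

Separating a history-independent part of a transition law goes back to Doeblin. Kalikow (1990) and Comets et al. (2002) developed related decompositions for processes with long memory. Lemma B.1 adapts this device to signed expansions that also track polynomial degree in the prompt, which is what turns it into a learning guarantee.
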